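\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{\textbf{Modelling Assumption}}

\newcommand{\hp}{\mathsf{HP}}
\newcommand{\lp}{\mathsf{LP}}
\newcommand{\lst}{\le_{\mathrm{st}}}
\newcommand{\llr}{\le_{\mathrm{lr}}}

\begin{document}

\title{An Exact Cost Condition for Threshold Coupon Policies to Be Optimal for All Stochastically Monotone Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A retailer repeatedly chooses between a targeted and an untargeted coupon for a consumer whose privacy sensitivity is hidden. Huang, Sankar and Sarwate showed that a threshold policy minimizes the discounted cost when there are two sensitivity levels. We treat any finite number of levels. We assume that the level follows a stochastically monotone Markov chain that is unaffected by the coupons, and that the cost of targeting is nondecreasing in the level. A targeted coupon reveals the level with probability $q$; otherwise nothing is observed. Let $\beta$ be the discount factor and $\gamma=q\beta/(1-\beta+q\beta)$. Call a level \emph{borderline} if the extra cost of targeting it lies strictly between zero and $\gamma$ times the largest extra cost. We prove that an optimal policy that is monotone in the likelihood ratio order exists for every such chain if and only if at most one level is borderline. However many levels are borderline, a threshold rule is optimal along every line of beliefs through the lowest or the highest level, and we give a formula for the threshold. We also determine which totally positive chains with positive entries guarantee thresholds for all nondecreasing costs. Two three-level examples show that the guarantees do not extend to coupon-dependent transitions or to general cost noise.

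\textbf{Keywords-}Privacy, partially observed Markov decision processes, threshold policies, stochastic orders, restless bandits.
\end{abstract}

\section{Introduction}
A coupon tailored to a shopper's history earns more than a generic one, unless the shopper finds it intrusive. The retailer does not know in advance how the offer will be received, and often the only way to find out is to make it. Huang, Sankar and Sarwate~\cite{HSS} modeled this tension as a partially observed Markov decision process (POMDP). Their main theorem concerns a consumer who is either ``Normal'' or ``Alerted.'' It says that the retailer should send the targeted coupon when the probability of ``Alerted'' is below a threshold, and it expresses the threshold through the model parameters.

Concern about privacy comes in degrees, and \cite{HSS} also proposes a model with $K$ alerted levels. It asserts that the threshold property carries over, citing a result of Lovejoy~\cite{Lovejoy}. However, with several levels a more pessimistic belief can also be one at which information is worth more. The retailer may then prefer to target the consumer who looks worse. This paper determines the costs for which such a reversal can occur.

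\subsection{Main Contributions}
Number the levels $0,\dots,K$, and let $\ell_0\le\dots\le\ell_K$ be the extra costs of a targeted coupon over an untargeted one, with $\ell_0<0<\ell_K$. A targeted coupon reveals the level with probability $q\in(0,1]$ and otherwise reveals nothing. Theorem~1 of \cite{HSS} is the case $K=q=1$. For a discount factor $\beta\in(0,1)$, put
\begin{equation}\label{eq:gamma}
\gamma=\frac{q\beta}{1-\beta+q\beta}\in(0,1),
\end{equation}
so that $\gamma=\beta$ when $q=1$. We call level $x$ \emph{borderline} if $0<\ell_x<\gamma\ell_K$. For stochastically monotone chains that do not depend on the coupon, and for all $K$, $\beta$ and $q$, we prove the following.
\begin{enumerate}
\item A threshold rule is optimal on every line of beliefs through level $0$ or through level $K$. No further condition on the costs or on the chain is needed. We give a formula for the threshold (Theorem~\ref{thm:threshold} and Corollary~\ref{cor:extreme}).
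\item For given costs, every such chain has an optimal policy that is monotone in the likelihood ratio order if and only if at most one level is borderline (Theorem~\ref{thm:costs}). The same theorem gives an exact condition for each level separately.
\item Let $K\ge3$. A totally positive (TP2) chain with positive entries has thresholds at all levels for all nondecreasing costs if and only if its rows $1,\dots,K-1$ are equal (Theorem~\ref{thm:chains}).
\end{enumerate}
Thus the multi-level assertion of \cite{HSS} is true for these chains if it is read as in item~1. It is false for every $K\ge3$ if it is read as monotonicity in the likelihood ratio order. We also show that item~1 can fail for $K=2$ once the transitions depend on the coupon or the cost noise is general.

The main step is Lemma~\ref{lem:key}. Suppose that a plan of future offers is optimal for some belief, and that it is applied to a consumer at a level at least as high as any the belief allows. We show that this consumer gives the retailer no profitable opportunity outside the plan. The loss is therefore due only to offers that the plan makes unnecessarily, and $\gamma$ measures their discounted number.

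\subsection{Related Work}
The two-level problem is well understood. It is close to Ross's quality control model~\cite{Ross} and to the channel model of Laourine and Tong~\cite{LT}. Liu and Zhao~\cite{LZ} obtained its threshold structure and its Whittle index in closed form. Meshram, Manjunath and Gopalan~\cite{MMG} studied two levels with noisy observations under restrictions on the parameters.

For general POMDPs, Lovejoy~\cite{Lovejoy} gave conditions under which the value function is monotone and a myopic policy bounds the optimal one. Krishnamurthy~\cite{Kri} obtained threshold curves for stopping problems under submodularity assumptions, by working on lines through the extreme vertices of the belief simplex. We borrow his use of such lines. The convexity argument in Lemma~\ref{lem:schedule} goes back to \cite{Ross}, and proving monotonicity by value iteration is standard.

With $q=1$ our model is a single arm of a multi-state ``collapsing'' restless bandit. Liu~\cite{Liu} developed index policies for such arms. The closest work is that of Krishna, Meshram and Kaza~\cite{KMK}; see also \cite{MKK} for three states. For a TP2 chain with Dobrushin coefficient $c$ that is common to both actions, their sufficient condition for a monotone policy reads, in our notation,
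\[
\min_x(\ell_{x+1}-\ell_x)\ \ge\ \frac{\beta c}{1-\beta c}\,(\ell_K-\ell_0).
\]
This forces $\beta c\le1/(K+1)$, which excludes a patient retailer facing a slowly changing consumer. Our condition requires neither mixing, nor total positivity, nor gaps between the costs. It is also necessary if the guarantee is to hold for all stochastically monotone chains. It does not subsume the results of \cite{KMK}, which can exploit a small $c$, allow action-dependent transitions, and show that the difference of the action values is itself monotone. Avrachenkov, Piunovskiy and Zhang~\cite{APZ} proved threshold results for a different model, in which observing the state also resets it.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:opt} contains the main results. Sections~\ref{sec:dep} and~\ref{sec:noise} give the examples for coupon-dependent transitions and noisy costs. Section~\ref{sec:concl} concludes. The theorems are proved in the appendices.

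\section{System Model}\label{sec:model}

\subsection{Consumer Model}
The consumer's level follows a Markov chain on $\{0,\dots,K\}$, $K\ge1$, with a known transition matrix $\Lambda$. Level $0$ is ``Normal,'' and higher levels are more sensitive. A \emph{belief} is a row vector of probabilities on the levels. We write $e_x$ for the point mass at $x$ and $\Lambda_x=e_x\Lambda$ for row $x$ of $\Lambda$. Inequalities between vectors are entrywise.

We use two standard partial orders on beliefs~\cite{SS}. We write $p\lst p'$ if $pf\le p'f$ for every nondecreasing column vector $f$. We write $p\llr p'$ (the \emph{likelihood ratio order}) if $p_xp'_y\ge p_yp'_x$ whenever $x<y$. The second order implies the first.

\begin{assumption}[Transitions]\label{as:chain}
The transitions do not depend on the coupons, and $\Lambda$ is stochastically monotone: $\Lambda_0\lst\Lambda_1\lst\dots\lst\Lambda_K$.
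\end{assumption}

Under this assumption the map $p\mapsto p\Lambda$ preserves $\lst$. For $K=1$, monotonicity is the inequality $\lambda_{A,A}\ge\lambda_{N,A}$ of \cite{HSS}. The matrix is \emph{TP2} if its rows satisfy the stronger condition $\Lambda_0\llr\dots\llr\Lambda_K$.

\subsection{Retailer Model}
At each time $t=0,1,\dots$ the retailer offers either an untargeted coupon ($\lp$, low privacy risk) or a targeted one ($\hp$, high privacy risk). An $\lp$ coupon costs $C_L$, and an $\hp$ coupon costs $C_x$ at level $x$. Let $\ell$ be the column vector with entries $\ell_x=C_x-C_L$.

\begin{assumption}[Costs]\label{as:cost}
We have $\ell_0\le\ell_1\le\dots\le\ell_K$ and $\ell_0<0<\ell_K$.
\end{assumption}

The sign condition only removes the cases in which one coupon is always optimal. Unlike \cite{HSS}, we allow targeting to be profitable at several levels.

\begin{assumption}[Feedback]\label{as:feedback}
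Independently of everything else, an $\hp$ coupon draws a response with probability $q\in(0,1]$. A response reveals the current level. If there is no response, or if the coupon is $\lp$, the retailer learns nothing; in particular, the cost of an unanswered $\hp$ coupon is not observed.
\end{assumption}

\subsection{Minimum Cost Function}
We subtract the constant $C_L/(1-\beta)$ from all discounted costs, so that $\lp$ costs $0$ and $\hp$ costs $\ell_x$. For a bounded function $W$ of the belief, define
\begin{equation}\label{eq:bellman}
(\mathcal TW)(p)=\min\Big\{\beta W(p\Lambda),\ \ p\ell+q\beta\sum_xp_xW(\Lambda_x)+(1-q)\beta W(p\Lambda)\Big\}.
\end{equation}
The operator $\mathcal T$ preserves order and is a $\beta$-contraction in the supremum norm. Its fixed point $V$ is the minimum expected discounted cost, and a stationary policy is optimal from every belief exactly when it always attains the minimum in $V=\mathcal TV$~\cite{Bertsekas}. The iterates $\mathcal T^n0$ are continuous in $(p,\Lambda,\ell)$ and converge uniformly for bounded $\ell$. Hence $V$ is continuous in $(p,\Lambda,\ell)$.

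Let $h$ be the vector with entries $h_x=\ell_x+q\beta V(\Lambda_x)$. The costs of starting with each coupon are
\begin{equation}\label{eq:actions}
V_\lp(p)=\beta V(p\Lambda),\qquad V_\hp(p)=ph+(1-q)V_\lp(p).
\end{equation}
Their difference is
\begin{equation}\label{eq:D}
D(p)=V_\hp(p)-V_\lp(p)=ph-qV_\lp(p).
\end{equation}
Thus $\hp$ is optimal at $p$ when $D(p)\le0$, and $\lp$ is optimal when $D(p)\ge0$.

\subsection{Threshold Policies with Many Levels}
For $1\le j\le K$, a \emph{$j$-segment} is a family of beliefs
\[
p(s)=(1-s)a+sb,\qquad 0\le s\le1,
\]
where the belief $a$ is supported on $\{0,\dots,j-1\}$ and the belief $b$ on $\{j,\dots,K\}$. Here $s$ is the probability that the level is at least $j$, and the two conditional distributions are held fixed.

\begin{definition}
The problem has a \emph{threshold at level $j$} if on every $j$-segment there is a $\tau\in[0,1]$ such that $\hp$ is optimal for $s<\tau$ and $\lp$ is optimal for $s>\tau$. A stationary policy is \emph{monotone} if, whenever it offers $\hp$ at $p$, it also offers $\hp$ at every $p'\llr p$.
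\end{definition}

For $K=1$ both notions reduce to the threshold property of \cite{HSS}. In general $p(s)\llr p(s')$ for $s<s'$, so a monotone optimal policy gives a threshold at every level.

\section{Optimal Policies for Multi-Level Consumers}\label{sec:opt}
Modelling Assumptions~\ref{as:chain}--\ref{as:feedback} are in force in this section and in the appendices.

\subsection{Properties of the Minimum Cost Function}
The retailer learns nothing between responses, so its plan until the next response is just a set of dates. A \emph{schedule} is a set $S=\{t_1<t_2<\cdots\}$ of positive integers, which may be empty, finite or infinite. It instructs the retailer to offer $\hp$ on these dates until a response arrives, and to act optimally afterwards. Define
\begin{equation}\label{eq:BS}
B_S=\sum_i(1-q)^{i-1}(\beta\Lambda)^{t_i},\qquad d_S=(I-qB_S)h,
\end{equation}
with $0^0=1$. The matrix $B_S$ is nonnegative. Its row sums are at most $\beta/(1-\beta+q\beta)=\gamma/q$, with equality for $S=\{1,2,\dots\}$.

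\begin{lemma}\label{lem:schedule}
For every belief $p$,
\begin{equation}\label{eq:rep}
V_\lp(p)=\min_SpB_Sh,\qquad D(p)=\max_Spd_S,
\end{equation}
and the same schedules attain the minimum and the maximum. Hence $V_\lp$ and $V_\hp$ are concave and $D$ is convex. Moreover, $d_S\le\ell$ for every $S$, $D(p)\le p\ell$, and $D(e_x)=\ell_x$.
\end{lemma}

\begin{IEEEproof}
Put $v_t=V(p\Lambda^t)$. By \eqref{eq:actions},
\[
v_t=\min\{\beta v_{t+1},\ p\Lambda^th+(1-q)\beta v_{t+1}\}.
\]
Bound $v_t$ by the second term when $t\in S$ and by the first term otherwise. Since $(v_t)$ is bounded, iterating gives $V_\lp(p)=\beta v_1\le pB_Sh$. Equality holds when $S$ is the set of $t\ge1$ at which the second term attains the minimum. The formula for $D$ now follows from \eqref{eq:D}. Finally, \eqref{eq:D} gives $D(e_x)=h_x-q\beta V(\Lambda_x)=\ell_x$. So $d_S(x)\le\ell_x$ for all $S$ and $x$, and therefore $D(p)\le p\ell$.
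\end{IEEEproof}

We say that $S$ is \emph{optimal for $p$} if it attains the extrema in \eqref{eq:rep}. We need to bound the loss from using $S$ at a level for which it was not designed.

Fix $S$. Consider a retailer who must offer $\hp$ on the dates in $S$ until one of these compulsory offers draws a response, and who may add optional offers on other dates. Its cost splits into two parts. The first part, $f_t$, comes from the compulsory offers and from the time after they end, and optional offers do not affect it. The second part, $\rho_t$, is the least cost of the optional offers. Formally, let the vectors $(f_t)_{t\ge1}$ and the functions $(\rho_t)_{t\ge1}$ be the uniformly bounded solutions of
\begin{equation}\label{eq:aux}
\begin{aligned}
f_t&=\beta\Lambda f_{t+1}, & \rho_t&=\mathcal T\rho_{t+1} &&\text{if }t\notin S,\\
f_t&=h+(1-q)\beta\Lambda f_{t+1},\quad & \rho_t(p)&=(1-q)\beta\rho_{t+1}(p\Lambda)\quad &&\text{if }t\in S.
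\end{aligned}
\end{equation}
These solutions exist and are unique, because each recursion is a $\beta$-contraction on uniformly bounded sequences. Iterating the first recursion gives $\beta\Lambda f_1=B_Sh$.

\begin{lemma}\label{lem:sandwich}
For every schedule $S$, belief $p$ and level $x$,
\begin{align}
V_\lp(p)&\le pB_Sh+\beta\rho_1(p\Lambda),\label{eq:lower}\\
d_S(x)&\ge\ell_x-\gamma\ell_K+q\beta\rho_1(\Lambda_x).\label{eq:upper}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $E_t(p)=pf_t+\rho_t(p)-V(p)$. Let $\underline E$ and $\overline E$ be its infimum and supremum over all $t$ and $p$; both are finite.

Adding a linear function $p\mapsto pf$ to $W$ adds $\beta p\Lambda f$ to both terms in \eqref{eq:bellman}. For $t\notin S$ we therefore have $V+E_t=\mathcal T(V+E_{t+1})$. Since $\mathcal T$ preserves order and $\mathcal T(V+c)=V+\beta c$ for a constant $c$, this gives
\[
\beta\underline E\le E_t(p)\le\beta\overline E\qquad(t\notin S).
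\]
For $t\in S$, equations \eqref{eq:actions} and \eqref{eq:aux} give
\[
E_t(p)=V_\hp(p)-V(p)+(1-q)\beta E_{t+1}(p\Lambda).
\]
Here $V_\hp(p)-V(p)=\max\{D(p),0\}$ lies in $[0,\ell_K]$ by Lemma~\ref{lem:schedule}. Combining the two cases,
\[
\underline E\ge\min\{\beta\underline E,\ (1-q)\beta\underline E\},\qquad
\overline E\le\max\{\beta\overline E,\ \ell_K+(1-q)\beta\overline E\}.
\]
It follows that $\underline E\ge0$ and $\overline E\le\ell_K/(1-\beta+q\beta)$.

The inequality $\beta E_1(p\Lambda)\ge0$ is \eqref{eq:lower}. For \eqref{eq:upper}, write
\[
d_S(x)=\ell_x+q\beta V(\Lambda_x)-q\beta\Lambda_xf_1
=\ell_x-q\beta E_1(\Lambda_x)+q\beta\rho_1(\Lambda_x),
\]
and use $q\beta\overline E\le\gamma\ell_K$.
\end{IEEEproof}

Stochastic monotonicity has not been used so far. It enters in the next lemma.

\begin{lemma}\label{lem:key}
Let $S$ be optimal for a belief $a$, and let $x$ be at least as large as every level in the support of $a$. Then
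\[
d_S(x)\ge\ell_x-\gamma\ell_K .
\]
\end{lemma}

\begin{IEEEproof}
Call $W$ \emph{increasing} if $p\lst p'$ implies $W(p)\le W(p')$. If $W$ is increasing, then so is $p\mapsto W(p\Lambda)$, and $\ell_y+q\beta W(\Lambda_y)$ is nondecreasing in $y$. Hence $\mathcal TW$ is increasing. Both recursions for $\rho$ in \eqref{eq:aux} therefore preserve this property. Iterating them from the zero sequence and passing to the limit shows that $\rho_1$ is increasing.

Since $S$ is optimal for $a$, we have $V_\lp(a)=aB_Sh$, and \eqref{eq:lower} gives $\rho_1(a\Lambda)\ge0$. Since $a\lst e_x$, we have $a\Lambda\lst\Lambda_x$. Thus $\rho_1(\Lambda_x)\ge0$, and the claim follows from \eqref{eq:upper}.
\end{IEEEproof}

\subsection{Structure of the Optimal Stationary Policy}

\begin{theorem}\label{thm:threshold}
Let $p(s)=(1-s)a+sb$ be a $j$-segment with
\begin{equation}\label{eq:segcond}
a\ell\le0\qquad\text{or}\qquad b\ell\ge\gamma\ell_K.
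\end{equation}
Then $\hp$ is optimal at $p(s)$ for $s<\tau$, and $\lp$ is optimal for $s>\tau$, where
\begin{equation}\label{eq:tau}
\tau=\begin{cases}
0 & \text{if } ad_S>0\text{ for some }S,\\[2pt]
\displaystyle\inf_{S:\ bd_S>0}\ \frac{ad_S}{ad_S-bd_S} & \text{otherwise},
\end{cases}
\end{equation}
and an empty infimum is $1$. The vector $h$ in $d_S=(I-qB_S)h$ is given by
\begin{equation}\label{eq:h}
h=\min_{S_0,\dots,S_K}\big(I-qB[S_0,\dots,S_K]\big)^{-1}\ell .
\end{equation}
Here row $x$ of $B[S_0,\dots,S_K]$ is row $x$ of $B_{S_x}$, and a single choice of schedules minimizes all entries at once.
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. When $q=1$, only the first date $n$ of a schedule matters. Then $B_S=(\beta\Lambda)^n$, with $B_\emptyset=0$, and \eqref{eq:tau} and \eqref{eq:h} are optimizations over waiting times. If also $K=1$, the ratios in \eqref{eq:tau} for $S=\emptyset$ and $S=\{1\}$ are the two branches of the threshold in \cite[Theorem~1]{HSS}.

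On a $1$-segment $a\ell=\ell_0<0$, and on a $K$-segment $b\ell=\ell_K>\gamma\ell_K$. Condition \eqref{eq:segcond} is therefore automatic in these two cases.

\begin{corollary}\label{cor:extreme}
Under Modelling Assumptions~\ref{as:chain}--\ref{as:feedback}, the problem has a threshold at level $1$ and at level $K$, for all $K$, $\beta$ and $q$.
\end{corollary}

The case of level $1$ needs only the convexity of $D$, while level $K$ rests on Lemma~\ref{lem:key}. The next statement explains the term ``borderline.'' Its first half extends \cite[Corollary~1]{HSS}.

\begin{corollary}\label{cor:slab}
Whatever $\Lambda$ is, $\hp$ is optimal when $p\ell\le0$, and $\lp$ is optimal when $p\ell\ge\gamma\ell_K$.
\end{corollary}

Indeed, the first claim follows from $D(p)\le p\ell$. For the second, take $S=\{1,2,\dots\}$. Then every $\rho_t$ is zero, and \eqref{eq:upper} gives $D(p)\ge pd_S\ge p\ell-\gamma\ell_K$.

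\subsection{Exact Conditions on Costs and on Transitions}
Our main result shows that the constant $\gamma$ is the right one for every cost vector.

\begin{theorem}\label{thm:costs}
Fix $K$, $\beta$, $q$ and costs that satisfy Modelling Assumption~\ref{as:cost}.
\begin{enumerate}
\item Let $1\le j\le K$. The problem has a threshold at level $j$ for every stochastically monotone $\Lambda$ if and only if levels $j-1$ and $j$ are not both borderline.
\item A monotone optimal policy exists for every stochastically monotone $\Lambda$ if and only if at most one level is borderline.
\end{enumerate}
In both parts, if the condition on the costs fails, then the conclusion fails for some TP2 matrix with positive entries.
\end{theorem}

The proof is in Appendix~\ref{app:costs}. In the multi-level model of \cite{HSS}, with $q=1$, $K\ge2$ and $C_{HN}<C_L<C_{HA_1}\le\dots\le C_{HA_K}$, the condition in part~2 is the single inequality
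\[
C_{HA_2}-C_L\ \ge\ \beta\,(C_{HA_K}-C_L).
\]
It involves neither $C_{HN}$ nor $C_{HA_1}$, and it is automatic for $K=2$.

For an example, take $\beta=0.9$, $C_L=7$ and targeting costs $1,10,20$, as in \cite{HSS}, and insert a further level with cost $15$. Then $\ell=(-6,3,8,13)$. A monotone optimal policy is guaranteed exactly when $13\gamma\le8$, that is, when $q\le8/45$. Reliable feedback can thus destroy the guarantee, because it makes an offer more useful as a test.

One may instead fix the consumer's dynamics and ask for a guarantee that holds for all costs.

\begin{theorem}\label{thm:chains}
Fix $\beta$, $q$, $K\ge3$ and $2\le j\le K-1$, and let $\Lambda$ be TP2 with positive entries. The problem has a threshold at level $j$ for all costs that satisfy Modelling Assumption~\ref{as:cost} if and only if
\[
\Lambda_1=\Lambda_2=\dots=\Lambda_{K-1}.
\]
If these rows are not all equal, the threshold fails for some costs with $\ell_0<0<\ell_1<\dots<\ell_K$.
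\end{theorem}

The proof is in Appendix~\ref{app:chains}. In particular, for four or more levels, total positivity together with fast mixing or heavy discounting cannot replace a condition on the costs.

\section{Coupon-Dependent Transitions}\label{sec:dep}
In a variant proposed in \cite{HSS}, the consumer moves according to $\Lambda^{\lp}$ or $\Lambda^{\hp}$, depending on the coupon, and targeting makes higher levels more likely. Corollary~\ref{cor:extreme} does not extend to this variant.

\begin{proposition}
There is an instance with $K=2$, $q=1$, no borderline level, and TP2 matrices satisfying $\Lambda^{\lp}_x\lst\Lambda^{\hp}_x$ for all $x$, that has no threshold at level $2$.
\end{proposition}

\begin{IEEEproof}
Let $\beta=1/2$ and $\ell=(-8,1,1)$. Let $\lp$ send levels $0,1,2$ to $0,0,1$, and let $\hp$ send them to $0,2,2$. From a known level it is optimal to wait until level $0$ is reached and then always to target. So $V(e_0)=-16$ and $V(e_2)=-4$, and $V_\hp(p)=ph$ with $h=(-16,-1,-1)$.

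Waiting one step before targeting has cost vector $(-8,-8,-\tfrac12)$. Waiting $n\ge2$ steps costs $-16\cdot2^{-n}$ from every level, and waiting forever costs $0$. Hence
\[
D(p)=\max\{-8p_0+7p_1-\tfrac12p_2,\ \ -12p_0+3p_1+3p_2\}.
\]
At $a=(6,7,0)/13$ we get $D(a)=1/13>0$. The belief $(6,7,3)/16$ lies on the segment from $a$ to $e_2$, and there $D=-1/32<0$.
\end{IEEEproof}

\section{Noisy Cost Feedback}\label{sec:noise}
In another variant from \cite{HSS}, the retailer observes a random cost after each $\hp$ coupon. We let it update its belief by Bayes' rule. Modelling Assumption~\ref{as:feedback} cannot be replaced by this kind of feedback, even if the cost distributions increase with the level in the likelihood ratio order.

\begin{proposition}
There is an instance with $K=2$, a coupon-independent TP2 chain, and cost distributions that increase in the likelihood ratio order, that has no threshold at level $1$.
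\end{proposition}

\begin{IEEEproof}
Let $\beta=9/10$, and let the chain send levels $0,1,2$ to $0,2,2$. The observed extra cost of $\hp$ takes the values $-5,7,10$. Their probabilities are $(\frac23,\frac13,0)$ at level $0$, $(\frac13,\frac23,0)$ at level $1$, and $(0,0,1)$ at level $2$. The means are $\ell=(-1,3,10)$.

From time $1$ on, the level is constant and equals $0$ or $2$, and one offer reveals which. Targeting level $0$ forever has expected cost $-10$. So $V((1-s)e_0+se_2)=-10(1-2s)^+$, where $z^+=\max\{z,0\}$. On the $1$-segment $p(s)=(1-s,s,0)$, averaging over the two possible observations gives
\[
V_\lp(p(s))=-9(1-2s)^+,\qquad
V_\hp(p(s))=4s-1-3(2-3s)^+-3(1-3s)^+ .
\]
At $s=0,\frac13,\frac12,1$ the difference $V_\hp-V_\lp$ equals $-1,\frac13,-\frac12,3$. The unique optimal coupons at these points are $\hp,\lp,\hp,\lp$.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
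We extended the threshold theorem of \cite{HSS} to any finite number of sensitivity levels and to coupons that may go unanswered. For nondecreasing costs and stochastically monotone, coupon-independent dynamics, a threshold rule is always optimal on lines through the two extreme levels. A monotone optimal policy exists for all such dynamics exactly when at most one level is borderline. The retailer can check this without knowing the transition probabilities.

Our conditions are exact as guarantees over all chains or over all costs. They do not classify individual pairs of a chain and a cost vector, which we leave open. It would also be useful to find the corresponding cost conditions for the models of Sections~\ref{sec:dep} and~\ref{sec:noise}.

\appendices

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
\begin{IEEEproof}
Case 1: $ad_S>0$ for some $S$. Then $a\ell\ge D(a)>0$ by Lemma~\ref{lem:schedule}, so \eqref{eq:segcond} gives $b\ell\ge\gamma\ell_K$. Let $S^*$ be optimal for $a$. Lemma~\ref{lem:key} applies to every level in the support of $b$, so
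\[
D(p(s))\ge p(s)d_{S^*}\ge(1-s)D(a)+s(b\ell-\gamma\ell_K)\ge0 .
\]
Thus $\lp$ is optimal on the whole segment, and $\tau=0$ is a threshold.

Case 2: $ad_S\le0$ for all $S$. By \eqref{eq:rep}, $\hp$ is optimal at $p(s)$ if and only if
\[
(1-s)\,ad_S+s\,bd_S\le0\qquad\text{for all }S.
\]
This inequality is automatic when $bd_S\le0$. When $bd_S>0$ it says $s\le ad_S/(ad_S-bd_S)$. So $\hp$ is optimal exactly for $s\le\tau$, and $\lp$ is optimal for $s>\tau$.

It remains to prove \eqref{eq:h}. By Lemma~\ref{lem:schedule},
\[
h_x=\ell_x+qV_\lp(e_x)=\ell_x+q\min_Se_xB_Sh .
\]
Hence $(I-qB)h\le\ell$ for every $B=B[S_0,\dots,S_K]$, with equality when each $S_x$ is optimal for $e_x$. The matrix $qB$ is nonnegative, with row sums at most $\gamma<1$. So $(I-qB)^{-1}=\sum_{n\ge0}(qB)^n$ exists and is nonnegative. Multiplying by it gives $h\le(I-qB)^{-1}\ell$, with equality for the optimal schedules.
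\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:costs}}\label{app:costs}
\begin{IEEEproof}
Since $\ell$ is nondecreasing, levels $j-1$ and $j$ are not both borderline if and only if
\begin{equation}\label{eq:levelcond}
\ell_{j-1}\le0\qquad\text{or}\qquad\ell_j\ge\gamma\ell_K .
\end{equation}
The borderline levels are consecutive. So at most one level is borderline if and only if \eqref{eq:levelcond} holds for all $j$.

\emph{Sufficiency in part 1.} Condition \eqref{eq:levelcond} implies \eqref{eq:segcond} on every $j$-segment, and Theorem~\ref{thm:threshold} applies.

\emph{Sufficiency in part 2.} Assume \eqref{eq:levelcond} for all $j$. Extend $D$ to all nonnegative row vectors by $D(p)=\max_Spd_S$. The extension is convex and positively homogeneous. Let $a$ and $b$ be nonnegative vectors supported on $\{0,\dots,j-1\}$ and $\{j,\dots,K\}$, respectively. We claim that
\begin{equation}\label{eq:shrink}
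D(a+b)\le0\quad\Longrightarrow\quad D(a+\theta b)\le0\ \text{ for all }\theta\in[0,1].
\end{equation}
Suppose that $D(a)>0$. Then $a\ell>0$, so $\ell_{j-1}>0$, and \eqref{eq:levelcond} gives $\ell_j\ge\gamma\ell_K$. A schedule $S$ that is optimal for the normalization of $a$ has $ad_S>0$, and $bd_S\ge0$ by Lemma~\ref{lem:key}. Hence $D(a+b)>0$. The premise of \eqref{eq:shrink} therefore forces $D(a)\le0$. The conclusion follows by convexity, because $a+\theta b=(1-\theta)a+\theta(a+b)$.

Now let $p'\llr p$ be beliefs with $D(p)<0$. Choose $\varepsilon>0$ so small that $r=p+\varepsilon p'$ has $D(r)<0$. The support of $r$ contains that of $p'$, and $p'_xr_y\ge p'_yr_x$ for $x<y$. So $p'_x/r_x$ is nonincreasing on the support of $r$. Extend this ratio to a sequence $L_0\ge\dots\ge L_K\ge0$. Then $L_0>0$ and $p'_x=L_xr_x$ for all $x$.

Starting from $r$, for $j=1,\dots,K$ in turn, multiply the entries at levels $j,\dots,K$ by $L_j/L_{j-1}$, read as $0$ if $L_{j-1}=0$. By \eqref{eq:shrink}, each step keeps $D\le0$. The final vector is $p'/L_0$, so $D(p')\le0$.

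Consider the policy that offers $\hp$ at $p'$ exactly when $p'\llr p$ for some $p$ with $D(p)<0$. It is monotone because $\llr$ is transitive. Where it offers $\hp$, we have just shown that $D\le0$. Where it offers $\lp$, we have $D\ge0$ because $\llr$ is reflexive. So the policy is optimal.

\emph{Necessity in both parts.} Suppose that $0<\ell_{j-1}\le\ell_j<\gamma\ell_K$. Let $\Lambda_x=e_0$ for $x<j$ and $\Lambda_x=e_K$ for $x\ge j$. Levels $0$ and $K$ are absorbing, so $V(e_0)=\ell_0/(1-\beta)$ and $V(e_K)=0$. Put
\[
N=-\ell_0\,\frac{1-\beta+q\beta}{1-\beta}>0 .
\]
Then $h_x=\ell_x-\gamma N$ for $x<j$, and $h_x=\ell_x$ for $x\ge j$. In particular, $h_0=-N$.

Since $\ell_0<0<\ell_{j-1}$, for every small $\varepsilon>0$ some mixture $a$ of $e_0$ and $e_{j-1}$ has $a\ell=\varepsilon$. Consider the $j$-segment $p(s)=(1-s)a+se_j$. For $t\ge1$ we have $p(s)\Lambda^t=(1-s)e_0+se_K$. So $p(s)B_Sh$ equals $s\ell_K-(1-s)N$ times the common row sum of $B_S$. This row sum lies in $[0,\gamma/q]$, and both endpoints are attained. By Lemma~\ref{lem:schedule},
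\[
qV_\lp(p(s))=\gamma\min\{0,\ s\ell_K-(1-s)N\}.
\]
Substituting into \eqref{eq:D} gives
\[
D(p(s))=(1-s)\varepsilon+s\ell_j-\gamma\min\{(1-s)N,\ s\ell_K\}.
\]
Thus $D(p(0))=\varepsilon>0$. At $s^*=N/(N+\ell_K)$, which does not depend on $\varepsilon$,
\[
D(p(s^*))=(1-s^*)\varepsilon-s^*(\gamma\ell_K-\ell_j),
\]
and this is negative for small $\varepsilon$. So only $\lp$ is optimal at $s=0$, and only $\hp$ is optimal at $s^*>0$. There is no threshold at level $j$, and hence no monotone optimal policy.

Finally, for $\eta\in(0,1)$, let the entry $\Lambda_{xy}$ be proportional to $\eta^y$ when $x<j$, and to $\eta^{K-y}$ when $x\ge j$. This matrix is TP2 with positive entries, and it tends to the matrix above as $\eta\to0$. By continuity, both strict inequalities persist for small $\eta$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:chains}}\label{app:chains}
\begin{IEEEproof}
\emph{Sufficiency.} Suppose that $\Lambda_1=\dots=\Lambda_{K-1}$, and take a $j$-segment from $a$ to $b$. If $D(a)\le0$, Case~2 of Appendix~\ref{app:threshold} gives a threshold, since that case does not use \eqref{eq:segcond}.

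Suppose that $D(a)>0$, and let $S$ be optimal for $a$. The quantity
\[
\ell_x-d_S(x)=q\beta\big(\Lambda_xf_1-V(\Lambda_x)\big)
\]
depends on $x$ only through $\Lambda_x$. So $d_S$ is nondecreasing on $\{1,\dots,K-1\}$. Since $ad_S>0$ and $d_S(0)\le\ell_0<0$, we have $d_S(x)>0$ for some $x\in\{1,\dots,j-1\}$. Hence $d_S>0$ on $\{j,\dots,K-1\}$. Also $d_S(K)\ge(1-\gamma)\ell_K>0$ by Lemma~\ref{lem:key}. Therefore $D(p(s))\ge p(s)d_S>0$ for all $s$, and $\tau=0$ is a threshold.

\emph{Necessity.} Let $u=\Lambda_1$ and $v=\Lambda_{K-1}$. The rows of $\Lambda$ are ordered, so if rows $1,\dots,K-1$ are not all equal, then $u\ne v$. The ratios $L_y=u_y/v_y$ are then nonincreasing and not constant, so $L_0>L_K>0$.

Consider the costs $\ell=(-R,0,\dots,0,1)$. At $R=0$ we have $V=0$ and $D(v)=v_K>0$. For large $R$ we have $D(v)\le v\ell<0$. By continuity there is a smallest $R^*>0$ at which $D(v)=0$, and $D(v)>0$ for $R<R^*$. At $R=R^*$, every schedule satisfies $vd_S\le0$ and $d_S\le\ell$. Hence
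\[
ud_S=L_K\,vd_S+\sum_{y<K}(L_y-L_K)v_yd_S(y)\le-(L_0-L_K)v_0R^* .
\]
The right side is negative and does not depend on $S$, so $D(u)<0$ at $R^*$. Fix $R$ slightly below $R^*$, so that $D(u)<0<D(v)$.

Neither coupon is optimal at both $u$ and $v$. For each $A\in\{\hp,\lp\}$, the concavity of $V_A$ therefore gives
\[
V_A\Big(\frac{u+v}2\Big)\ge\frac{V_A(u)+V_A(v)}2>\frac{V(u)+V(v)}2 .
\]
Taking the minimum over $A$ yields $V((u+v)/2)>(V(u)+V(v))/2$. On the $j$-segment $p(s)=(1-s)e_1+se_{K-1}$ we have $p(s)\ell=0$, so \eqref{eq:D} gives
\[
D(p(\tfrac12))=q\beta\Big[\frac{V(u)+V(v)}2-V\Big(\frac{u+v}2\Big)\Big]<0 .
\]
Now replace the zero entries of $\ell$ by sufficiently small numbers $0<\ell_1<\dots<\ell_{K-1}$. By continuity, $D(p(\frac12))$ stays negative, while $D(p(0))=D(e_1)=\ell_1>0$. So there is no threshold at level $j$.
\end{IEEEproof}

\end{document}
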